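# Nested Recursive Estimation for Markov Decision Processes with Many Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the sample complexity of discounted Markov decision processes with arbitrarily many constraints, given a generative model. With $N$ state-action pairs, effective horizon $H$ and $d$ constraints, our algorithm returns an $\epsilon$-accurate stationary policy from $\tilde O(NH^3/\epsilon^2)$ samples, for every $\epsilon\in(0,H]$. This matches the lower bound for problems without constraints. To our knowledge, all earlier bounds with this dependence on $H$ and $\epsilon$ carry an extra factor of $d$ or of the number of states. The algorithm is model-free and uses $\tilde O(N+d)$ memory. It runs in time $\tilde O(NH^3/\epsilon^2+dH^2/\epsilon^2)$, and both terms are necessary in general.

## 1 Introduction

This paper concerns the constrained Markov decision process (CMDP)

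$$
\mathrm{OPT}=\min_\pi\big\{\langle\mu^\pi,c_0\rangle:\ \langle\mu^\pi,c_i\rangle\le b_i,\ i=1,\dots,d\big\}. \tag{1}
$$

There are $S$ states, $N$ state-action pairs, a transition kernel $P$, an initial distribution $\nu$ and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. The occupancy measure of a policy $\pi$ is $\mu^\pi(s,a)=\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a)$, which has total mass $H$. The costs $c_i\in[0,1]^N$ and budgets $b_i\in[0,H]$ are given. The kernel is unknown, but a simulator returns a next state for any requested pair. We call $\pi$ *$\epsilon$-accurate* if

$$
\langle\mu^\pi,c_0\rangle\le \mathrm{OPT}+\epsilon,\qquad \langle\mu^\pi,c_i\rangle\le b_i+\epsilon\quad(i=1,\dots,d). \tag{2}
$$

Problem (1) is the standard model of reinforcement learning under safety, resource and fairness requirements [1]. There may be one constraint per resource, population group or feature, so $d$ can be large.

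The case $d=0$ is well understood. It requires $\Omega(NH^3/\epsilon^2)$ samples [3], and a model-based method attains this at every accuracy [12]. Model-free methods, which store $\tilde O(N)$ numbers, attained it first for $\epsilon\le1$ [16], then for $\epsilon\le\sqrt H$ [10], and recently for all $\epsilon<H$ [20].

For $d=1$, Vaswani, Yang and Szepesvári [18] obtain the same rate by solving an empirical model. With many constraints, the model-based guarantees lose a factor $S$ [9] or a factor $d$ [4]. Stochastic mirror descent on the linear program can accommodate many constraints, but its rate is $\tilde O(NH^4/\epsilon^2)$ already for unconstrained discounted problems [11].

One can also optimize the Lagrange multipliers and solve an unconstrained problem afresh for each of them. Cutting planes need $\tilde O(d)$ such solves, and multiplicative weights need $\tilde O(H^2/\epsilon^2)$ [8, 17].

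Table 1 collects these bounds. They leave open whether many constraints make an MDP statistically harder. We show that they do not, and that the optimal rate needs neither a stored model nor repeated planning from scratch.

**Table 1.** Samples needed for (2). Throughout, $\tilde O$ hides polylogarithmic factors in $N$, $H$, $d$, $H/\epsilon$ and the inverse failure probability.

| Method | Constraints | Samples | Stores a model |
|---|---|---|---|
| Primal-dual [18] | $d=1$ | $\tilde O(NH^3/\epsilon^2)$ | yes |
| Optimistic planning [9] | any $d$ | $\tilde O(SNH^3/\epsilon^2)$ | yes |
| Primal-dual [4] | any $d$ | $\tilde O(dNH^3/\epsilon^2)$ | yes |
| Cutting planes, fresh solves | any $d$ | $\tilde O(dNH^3/\epsilon^2)$ | no |
| Multiplicative weights, fresh solves | any $d$ | $\tilde O(NH^5/\epsilon^4)$ | no |
| **This paper** | any $d$ | $\tilde O(NH^3/\epsilon^2)$ | no |

**Our contributions.**

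- We solve (1) with $\tilde O(NH^3/\epsilon^2)$ samples, $\tilde O(NH^3/\epsilon^2+dH^2/\epsilon^2)$ time and $\tilde O(N+d)$ memory (Theorem 3). No Slater condition is needed. The time can be much smaller than the size $Nd$ of the cost table.
- We maintain $\epsilon$-optimal policies along any adaptively chosen sequence of $T$ multipliers with $\tilde O(NHT+(1+Q)NH^3/\epsilon^2)$ samples, where $Q$ is the quadratic variation of the sequence (Theorem 1).
- We prove that multiplicative weights against near-best responses has polylogarithmic expected quadratic variation (Lemma 3). Hence all of its MDPs together cost about as much as one.
- Given a Slater margin $\zeta$, we satisfy every constraint exactly with $\tilde O(NH^5/(\epsilon\zeta)^2)$ samples (Corollary 1). This removes the polynomial dependence on $d$ in [4].

## 2 Nested Recursive Estimation Algorithm

Bisection reduces (1) to the min-max problem

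$$
F^*=\min_\pi\max_{i\le m}\langle\mu^\pi,f_i\rangle,\qquad f_1,\dots,f_m\in[0,1]^N, \tag{3}
$$

with $m=d+1$, so we describe the algorithm for (3). For $\lambda\in\mathbb R^m$ let $f(\lambda)=\sum_i\lambda_if_i$. Operations and inequalities on vectors are entrywise, and scalars stand for constant vectors.

For $u\in\mathbb R^S$ define
$$(\mathcal Lu)(s,a)=\gamma(Pu)(s,a)-u(s).$$
For $x\in\mathbb R^N$, let $V[x]$ be the optimal cost-to-go, that is, the solution of $V(s)=\min_a(x+\gamma PV)(s,a)$. It is monotone in $x$. For every policy $\pi$ and scalar $\kappa$,

$$
\langle\mu^\pi,\mathcal Lu\rangle=-\langle\nu,u\rangle,\qquad V[x+\mathcal Lu]=V[x]-u,\qquad V[x+\kappa]=V[x]+\kappa H. \tag{4}
$$

The occupancy measures form a compact convex set, and each is realized by a stationary randomized policy [1].

A *rollout* of $\pi$ starts from $\nu$, follows $\pi$, and stops with probability $1-\gamma$ after each action. Its expected visit counts are $\mu^\pi$, and its last state-action pair has law $\mu^\pi/H$.

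The outer loop, in Figure 1, is multiplicative weights against best responses [8, 17], with sampled feedback as in [6].

> **Figure 1: MINMAX$(\epsilon)$, for $0<\epsilon\le H/16$**
>
> **Parameters:** Let $\theta=\epsilon/H$. Let $T$ be the least power of two with $T\ge\theta^{-2}\ln(2m)$. Let $n$ be the least multiple of $T$ with $n\ge2\theta^{-2}[S\ln(1+H/\theta)+\ln(40(m+1))]$.
>
> **Initialize:** Let $\lambda_0$ be uniform. Start TRACK with accuracy $\epsilon$, $T$ queries and failure probability $\theta$.
>
> **For** $t=0,\dots,T-1$:
> 1. Set $\pi_t=\mathrm{TRACK}(\lambda_t)$.
> 2. Run $n/T$ rollouts of $\pi_t$ and add their visits to counters $C(s,a)$, initially zero.
> 3. For each $i$, let $y_t(i)$ be the value of $f_i$ at the last pair of the first of these rollouts.
> 4. Set $\lambda_{t+1}(i)\propto\lambda_t(i)e^{\theta y_t(i)}$.
>
> **Output:** $\hat\pi(a\mid s)\propto C(s,a)$, chosen arbitrarily at unvisited states.

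The best responses come from TRACK, in Figure 2. By (4), adding $\mathcal Lu$ to a cost does not change how policies compare. TRACK uses this to keep a chain of nonnegative *reduced costs* $r^0,\dots,r^J$ whose optimal values decrease geometrically. Each is the previous one plus sampled corrections. Level $j$ is rebuilt only when the multiplier has moved by about $2^{-j}$. Coarse levels need large batches but are rarely rebuilt, while fine levels are cheap.

> **Figure 2: TRACK, with accuracy $\epsilon\le H$, $T$ queries and failure probability $\delta$**
>
> **Parameters:** $J=\lceil\log_2(8H^2/\epsilon)\rceil$, $\ \ell=\ln(10NHT(J+1)/\delta)$, and
> $$\beta_j=2^{-j-1},\qquad \rho_j=8\beta_j,\qquad\alpha_j=H\rho_j,\qquad\eta_j=\frac1{J+1}\min\Big\{\frac14,\frac{\epsilon}{24\alpha_j}\Big\}.$$
> Level $-1$ is fixed, with $\lambda^{-1}=0$ and $r^{-1}=0$.
>
> **On a query** $\lambda$ in the simplex: Find the least $j_0\ge0$ with $\|\lambda-\lambda^{j_0}\|_1>\beta_{j_0}$, taking $j_0=0$ at the first query. If there is one, rebuild levels $j=j_0,\dots,J$ in order:
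> 1. Set $\lambda^j=\lambda$ and $\Delta=\lambda^j-\lambda^{j-1}$.
> 2. Draw $\lceil\ell/\eta_j^2\rceil$ indices $i$ with probabilities $|\Delta_i|/\|\Delta\|_1$. Let $z^j$ be $\beta_{j-1}$ plus the average of the vectors $\|\Delta\|_1\operatorname{sign}(\Delta_i)f_i$. If $\Delta=0$, let $z^j=\beta_{j-1}$.
> 3. Set $x^j=r^{j-1}+z^j$ and $u^j=\mathrm{REFINE}(x^j,\alpha_j)$.
> 4. Set $r^j=\max\{0,\ x^j+\mathrm{EST}(u^j,\alpha_j,\rho_j,\eta_j)\}$.
>
> **Output:** $\pi(s)\in\arg\min_a r^J(s,a)$.

The two subroutines are in Figure 3. EST estimates $\mathcal Lw$ from below. REFINE is value iteration with bounded steps, and it solves an MDP to constant relative accuracy.

> **Figure 3: EST and REFINE**
>
> **EST$(w,M,\rho,\eta)$**, for $w\in[0,M]^S$. For each $(s,a)$, draw $\lceil4M\ell/(\eta^2\rho)\rceil$ fresh pairs of independent next states $(s',s'')$. Let $\bar Y(s,a)$ be the average of
> $$Y=\frac{w(s')+w(s'')}2-\frac{\eta}{4M}\big(w(s')-w(s'')\big)^2.$$
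> **Output:** the vector with entries $\gamma\big(\bar Y(s,a)-\eta\rho/2\big)-w(s)$.
>
> **REFINE$(x,\alpha)$.** Set $\rho=\alpha/H$, $K=\lceil3H\rceil$, $k=\lfloor\log_2K\rfloor+1$, $\eta=1/(130k)$, $u_0=0$ and $\hat\sigma_0=x$.
>
> **For** $t=0,\dots,K-1$:
> 1. If $t\ge1$, let $h$ be the largest power of two dividing $t$, and set
> $$\hat\sigma_t=\hat\sigma_{t-h}+\mathrm{EST}(u_t-u_{t-h},\,h\rho,\,\rho,\,\eta).$$
> 2. Set $u_{t+1}(s)=u_t(s)+\min\{\rho,\ \max\{0,\ \min_a\hat\sigma_t(s,a)\}\}$.
>
> **Output:** $\min\{u_K,\alpha\}$.

Several ingredients come from earlier work. Updating an estimate by sampled differences is the recursive estimator of Nguyen et al. [13, 14]. Jin et al. [10] applied it to value iteration and introduced the bounded steps. Monotone iterates with one-sided Bernstein estimates appear in [16], and total-variance arguments in [3]. Nested and dyadic difference estimators appear in [19, 2]. Carmon et al. [5] maintain matrix-vector products using reference points at geometric distances, at a cost governed by the length of the query path. Our analysis uses its quadratic variation instead.

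## 3 Convergence Analysis

We first analyze TRACK for an arbitrary query sequence, and then the sequence that MINMAX generates. All proofs are in the supplementary material.

**Assumption 1 (access).** A simulator call, a draw from $\nu$, a read of one cost entry, a uniform random number and a real arithmetic operation (including $\exp$ and $\ln$) each take unit time. The cost table is read-only and does not count as working memory.

The first lemma bounds the error of EST by three terms: one of the form $\mathcal L(\cdot)$, which telescopes by (4), a small multiple of the current cost, and a small constant.

**Lemma 1.** *Let $w\in[0,M]^S$ and $0<\eta\le1/2$. With probability at least $1-2Ne^{-\ell}$, the output $g$ of $\mathrm{EST}(w,M,\rho,\eta)$ satisfies $g\le\mathcal Lw$ and*

$$
g\ \ge\ \mathcal Lw-\eta\Big(\frac{\mathcal L(w^2)}M+2\sigma+\rho\Big) \tag{5}
$$

*for every $\sigma\in\mathbb R^N$ with $\sigma\ge0$ and $\sigma+\mathcal Lw\ge0$.*

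We say that a call to EST *succeeds* when these conclusions hold.

**Lemma 2.** *REFINE uses $O(NHk^3\ell)$ samples and time, and $O(Nk)$ memory. If $x\ge0$, $V[x]\le\alpha$ and all its calls to EST succeed, then its output $u$ satisfies*

$$
u\ge0,\qquad x+\mathcal Lu\ge0,\qquad V[x]-\alpha/4\le u\le V[x].
$$

Define the quadratic variation of the queries by

$$
Q=\max_{0\le t_0<t_1<\dots<t_p<T}\ \sum_{i=1}^p\|\lambda_{t_i}-\lambda_{t_{i-1}}\|_1^2,
$$

where the maximum is also over $p$.

**Theorem 1.** *Let the queries $\lambda_0,\dots,\lambda_{T-1}$ be chosen adaptively. With probability at least $1-\delta$, every policy returned by TRACK satisfies*

$$
\langle\mu^{\pi_t},f(\lambda_t)\rangle\le\min_\pi\langle\mu^\pi,f(\lambda_t)\rangle+\epsilon .
$$

*On every run, TRACK uses*

$$
\tilde O\Big(NHT+(1+Q)\frac{NH^3}{\epsilon^2}\Big)
$$

*samples, the same amount of time plus $\tilde O(mT)$, and $\tilde O(N+m)$ memory. Here $\tilde O$ also hides $\log T$.*

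In MINMAX, $T=\tilde O(H^2/\epsilon^2)$, so the first term is already of the desired order. It remains to bound $Q$. Each step has length $O(\theta)$, but that alone would allow $Q$ to be of order $1/\theta$. The next lemma shows that the multipliers move much less.

**Lemma 3.** *In MINMAX$(\epsilon)$, let $\bar\mu=\frac1T\sum_{t<T}\mu^{\pi_t}$. Then*

$$
\mathbb E\,Q=O\big(\ln(2m)\ln^3(2T)\big),\qquad \mathbb E\max_i\langle\bar\mu,f_i\rangle\le F^*+4\epsilon .
$$

Storing the mixture of $\pi_0,\dots,\pi_{T-1}$ would take too much memory. The output $\hat\pi$ imitates that mixture, and the following bound is in the spirit of the horizon-free guarantees for behavior cloning in [7].

**Lemma 4.** *With probability at least $0.95$, the output of MINMAX$(\epsilon)$ satisfies $\langle\mu^{\hat\pi},f_i\rangle\le\langle\bar\mu,f_i\rangle+28\epsilon$ for all $i$.*

Independent repetitions raise the success probability.

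**Theorem 2.** *Under Assumption 1, for every $\epsilon\in(0,H]$ and $\delta\in(0,1)$, there is an algorithm that returns a stationary policy $\hat\pi$ and a number $\hat v$ such that, with probability at least $1-\delta$,*

$$
\max_i\langle\mu^{\hat\pi},f_i\rangle\le\hat v\le F^*+\epsilon .
$$

*It uses $\tilde O(NH^3/\epsilon^2)$ samples, $\tilde O(NH^3/\epsilon^2+mH^2/\epsilon^2)$ time and $\tilde O(N+m)$ memory.*

Bisection on the objective value now gives the main result.

**Theorem 3.** *Suppose that Assumption 1 holds and (1) is feasible. For every $\epsilon\in(0,H]$ and $\delta\in(0,1)$, there is an algorithm that returns an $\epsilon$-accurate stationary policy with probability at least $1-\delta$, using*

$$
\tilde O\Big(\frac{NH^3}{\epsilon^2}\Big)\text{ samples},\qquad
\tilde O\Big(\frac{NH^3+dH^2}{\epsilon^2}\Big)\text{ time},\qquad
\tilde O(N+d)\text{ memory}.
$$

## 4 Discussion of Exact Feasibility and Optimality

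Constraint violations can be avoided altogether when the problem has some slack.

**Corollary 1.** *Suppose in addition that we know $\zeta>0$ such that some policy satisfies $\langle\mu^\pi,c_i\rangle\le b_i-\zeta$ for all $i\ge1$. With probability at least $1-\delta$, we can find a stationary policy that satisfies every constraint and has objective at most $\mathrm{OPT}+\epsilon$. This takes $\tilde O(NH^5/(\epsilon\zeta)^2)$ samples, $\tilde O((NH^5+dH^4)/(\epsilon\zeta)^2)$ time and $\tilde O(N+d)$ memory.*

**Remark 1.** Up to logarithms, this sample bound equals the lower bound that [18] proves for a single constraint, in the parameter range considered there.

Neither term of the running time in Theorem 3 can be removed. The following bounds use standard testing arguments, like those in [3] and [6]. We include a proof because (2) concerns a fixed initial distribution.

**Proposition 1.** *Let $\gamma\ge1/2$ and $\epsilon\le H/100$. Suppose that an algorithm achieves (2) with probability at least $0.9$ on every feasible instance with at most $N$ pairs and $d$ constraints. Then, in the worst case:*

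1. *It makes $\Omega(NH^3/\epsilon^2)$ simulator calls, if $N\ge13$.*
2. *It reads $\Omega(dH^2/\epsilon^2)$ cost entries, if $d\ge1$ and $N\ge2\lceil(H/\epsilon)^2\ln(400d)\rceil+2$.*

**Remark 2.** For $d=0$, the sample and memory bounds of Theorem 3 are already known from [20]. What is new is that the sample bound persists for arbitrarily many constraints, with only additive costs in time and memory. We have not optimized the logarithmic factors, and they are large.

## 5 Conclusion

Given a generative model, a discounted MDP with any number of constraints can be learned from as many samples as an unconstrained one, up to logarithms, without storing a model. Two facts combine to give this. Nested recursive estimates follow a moving cost at a price proportional to its quadratic variation, and the Lagrange multipliers have polylogarithmic quadratic variation. The exact logarithmic dependence on $d$ remains open.

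---

# Supplementary Material

## A Technical Proofs

### A.1 Proof of Lemma 1

Fix $(s,a)$ and let $v$ be the variance of $w(s')$ for $s'\sim P(\cdot\mid s,a)$. Then $Y\in[0,M]$ and $\mathbb EY=Pw-\eta v/(2M)$. Since $\mathbb E(w(s')-w(s''))^4\le2M^2v$,

$$
\sqrt{\operatorname{Var}Y}\le\sqrt{v/2}+\tfrac\eta4\sqrt{2v}\le\sqrt v .
$$

Let $B\ge4M\ell/(\eta^2\rho)$ be the batch size. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$,

$$
|\bar Y-\mathbb EY|\le\sqrt{\frac{2v\ell}B}+\frac{2M\ell}{3B}
\le\frac{\eta v}{2M}+\frac{2M\ell}{\eta B}
\le\frac{\eta v}{2M}+\frac{\eta\rho}2 .
$$

Take a union bound over the $N$ pairs. On the resulting event,

$$
\mathcal Lw-\eta\,(\gamma v/M+\rho)\le g\le\mathcal Lw .
$$

Now let $\sigma\ge0$ with $-\mathcal Lw\le\sigma$. Since $0\le w(s)+\gamma Pw\le2M$,

$$
\gamma v\le\gamma P(w^2)-(\gamma Pw)^2
=\mathcal L(w^2)+\big(w(s)+\gamma Pw\big)(-\mathcal Lw)
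\le\mathcal L(w^2)+2M\sigma .
$$

Substituting this bound gives (5). ∎

### A.2 Proof of Lemma 2

Write $q_i(t)=2^i\lfloor t/2^i\rfloor$, so that $q_0(t)=t$ and $q_k(t)=0$ for $t\le K$. Set $M_i=2^i\rho$. Every step lies in $[0,\rho]^S$, so each call to EST has a valid input, and

$$
w_{i,t}:=u_{q_i(t)}-u_{q_{i+1}(t)}\in[0,M_i]^S .
$$

This vector is zero when bit $i$ of $t$ is zero.

**Cost.** A call with block length $h$ costs $O(Nh\ell/\eta^2)$, and the block lengths sum to at most $kK$. At time $t$ it suffices to keep $u_p$ and $\hat\sigma_p$ for $p\in\{q_0(t),\dots,q_k(t)\}$. This gives the stated bounds.

**Feasibility.** Let $\sigma_t=x+\mathcal Lu_t$. Lemma 1 and induction give $\hat\sigma_t\le\sigma_t$. We have $\sigma_0=x\ge0$. If $\sigma_t\ge0$, then for every action $a$,

$$
u_{t+1}(s)-u_t(s)\le\max\{0,\hat\sigma_t(s,a)\}\le\sigma_t(s,a).
$$

Together with $P(u_{t+1}-u_t)\ge0$, this gives $\sigma_{t+1}\ge0$. Thus every $\sigma_t$ is nonnegative. By (4), $V[x]-u_t=V[\sigma_t]\ge0$. In particular $u_K\le\alpha$, and the output is $u_K$.

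**Progress.** The vector $\hat\sigma_t-x$ is the sum of the estimates of $\mathcal Lw_{i,t}$ over the nonzero bits $i$ of $t$. We may apply (5) to each with $\sigma=\sigma_{q_{i+1}(t)}$, because $\sigma+\mathcal Lw_{i,t}=\sigma_{q_i(t)}\ge0$. For a zero bit, the corresponding error term is nonnegative and can also be subtracted. Hence

$$
\hat\sigma_t\ge\sigma_t-\eta\sum_{i<k}\Big(\frac{\mathcal L(w_{i,t}^2)}{M_i}+2\sigma_{q_{i+1}(t)}+\rho\Big).
$$

Define

$$
\kappa=1-2\eta k,\qquad
\phi_t=\eta\sum_{i<k}\Big(2u_{q_{i+1}(t)}+\frac{w_{i,t}^2}{M_i}\Big)\ge0,\qquad
\tilde u_t=u_t-\phi_t .
$$

The preceding inequality becomes

$$
\hat\sigma_t\ge\kappa x+\mathcal L\tilde u_t-\eta k\rho. \tag{6}
$$

The $i$-th summand in $\phi_t$ changes from time $t$ to time $t+1$ only if $2^i$ divides $t+1$. This happens at most $K/2^i$ times, and each change is at most $4M_i+M_i$ in every entry. Therefore

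$$
\sum_{t<K}\|\phi_{t+1}-\phi_t\|_\infty\le5\eta kK\rho. \tag{7}
$$

Let $W=V[\kappa x]=\kappa V[x]$ and $e_t=\max\{0,\max_s(W-\tilde u_t)(s)\}$. Since $\tilde u_0=0$, we have $e_0\le\alpha$. By (6) and the Bellman equation for $W$,

$$
\begin{aligned}
\tilde u_t(s)+u_{t+1}(s)-u_t(s)
&\ge\min\Big\{\tilde u_t(s)+\rho,\ \min_a(\kappa x+\gamma P\tilde u_t)(s,a)-\eta k\rho\Big\}\\
&\ge W(s)-\psi(e_t)-\eta k\rho,
\end{aligned}
$$

where $\psi(e)=\max\{e-\rho,\gamma e\}$. It follows that

$$
e_{t+1}\le\psi(e_t)+\eta k\rho+\|\phi_{t+1}-\phi_t\|_\infty .
$$

The function $\psi$ is nondecreasing and $1$-Lipschitz, and $\psi(e)=\gamma e$ on $[0,\alpha]$. Induction and (7) give

$$
e_K\le\gamma^K\alpha+6\eta kK\rho\le\alpha/20+24\eta k\alpha,
$$

where we used $3H\le K\le4H$. Finally,

$$
u_K\ge\tilde u_K\ge\kappa V[x]-e_K\ge V[x]-\alpha/20-26\eta k\alpha=V[x]-\alpha/4 .\qquad∎
$$

### A.3 Proof of Theorem 1

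After each query $\lambda$ is processed, $\|\lambda-\lambda^j\|_1\le\beta_j$ for every $j\ge-1$. In each rebuild, $\|\Delta\|_1\le\beta_{j-1}=2\beta_j$. Hence $0\le z^j\le4\beta_j$. By Hoeffding's inequality, with conditional probability at least $1-2Ne^{-\ell}$,

$$
\|z^j-\beta_{j-1}-f(\lambda^j-\lambda^{j-1})\|_\infty\le\eta_j\rho_j. \tag{8}
$$

A rebuild makes $K$ calls to EST and one estimate of the form (8). Each uses fresh randomness, and $K+1\le5H$. There are at most $T(J+1)$ rebuilds. By the choice of $\ell$, with probability at least $1-\delta$ all calls succeed and (8) always holds. We prove accuracy on this event.

**The chain of reduced costs.** Rebuilding a level also rebuilds all finer levels. So the stored level $j$ was always computed from the stored level $j-1$.

We show by induction that $r^j\ge0$ and $V[r^j]\le\alpha_j/4$. This is clear for $j=-1$. If it holds for $j-1$, then $x^j\ge0$ and

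$$
V[x^j]\le\alpha_{j-1}/4+4H\beta_j=\alpha_j .
$$

Lemma 2 gives $x^j+\mathcal Lu^j\ge0$. Lemma 1 then gives $0\le r^j\le x^j+\mathcal Lu^j$. Hence $V[r^j]\le V[x^j]-u^j\le\alpha_j/4$, as claimed.

Apply (5) with $\sigma=x^j$, and take the inner product with any occupancy measure $\mu$. By (4), $\langle\mu,\mathcal L((u^j)^2)\rangle\le0$. We obtain

$$
(1-2\eta_j)\langle\mu,x^j\rangle-\langle\nu,u^j\rangle-\eta_j\alpha_j
\ \le\ \langle\mu,r^j\rangle\ \le\ \langle\mu,x^j\rangle-\langle\nu,u^j\rangle. \tag{9}
$$

**Accuracy.** Let $\mu'$ be the occupancy measure of the returned policy. Put $\omega=H\alpha_J/4=H^22^{-J}\le\epsilon/8$. Since $r^J\ge0$, we have $\min_ar^J(s,a)\le V[r^J](s)\le\alpha_J/4$. Therefore $\langle\mu',r^J\rangle\le\omega$.

Let $X_j=\langle\mu',x^j\rangle$ for $j\le J$, and let $X_{J+1}=\omega$. Because $z^{j+1}\ge0$, we have $\langle\mu',r^j\rangle\le X_{j+1}$. So (9) gives

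$$
(1-2\eta_j)X_j\le X_{j+1}+\tfrac54\alpha_j .
$$

The parameters satisfy $\sum_j\eta_j\le1/4$ and $\sum_j\eta_j\alpha_j\le\epsilon/24$. Thus $\prod_j(1-2\eta_j)\ge1/2$, and unrolling the recursion gives $X_j\le2\omega+5\alpha_j$.

Let $\mu$ be any occupancy measure and put $\xi=\mu'-\mu$. The entries of $\xi$ sum to zero, and $\|\xi\|_1\le2H$. Use the left side of (9) for $\mu'$ and the right side for $\mu$:

$$
\langle\xi,r^{j-1}+z^j\rangle\le\langle\xi,r^j\rangle+\eta_j(2X_j+\alpha_j).
$$

Summing over $j=0,\dots,J$ gives

$$
\sum_j\langle\xi,z^j\rangle\le\omega+\sum_j\eta_j(4\omega+11\alpha_j)\le2\omega+\tfrac{11}{24}\epsilon .
$$

By (8), $\langle\xi,f(\lambda^j-\lambda^{j-1})\rangle\le\langle\xi,z^j\rangle+2\eta_j\alpha_j$. Also $\langle\xi,f(\lambda-\lambda^J)\rangle\le2H\beta_J\le\omega$. Adding these bounds yields

$$
\langle\xi,f(\lambda)\rangle\le3\omega+\tfrac{13}{24}\epsilon\le\epsilon .
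$$

**Cost.** This part holds on every run. Suppose that $j_0=j$ at a time $t\ge1$, and let $p$ be the time of the previous rebuild of level $j$. Then $\|\lambda_t-\lambda_p\|_1>\beta_j$. For fixed $j$, these intervals $[p,t]$ have disjoint interiors, so there are at most $Q/\beta_j^2$ of them. The number $R_j$ of rebuilds of level $j$ therefore satisfies

$$
R_j\le T,\qquad R_j\le1+\sum_{i\le j}\frac Q{\beta_i^2}\le1+\frac{4Q}{3\beta_j^2}.
$$

In particular, $R_j\alpha_j^2=O(H^2(1+Q))$.

One rebuild uses $O(NH\ell(k^3+\eta_j^{-2}))$ samples. Its time is of the same order, plus $O(m)$ for an alias table to draw the indices. Since $\eta_j^{-2}\le(J+1)^2(16+576\alpha_j^2/\epsilon^2)$, the total number of samples is

$$
O\Big(NH\ell\Big[TJ(k^3+J^2)+J^3(1+Q)\frac{H^2}{\epsilon^2}\Big]\Big).
$$

Each query takes $O(mJ+N)$ further time. The memory is $O((N+m)J+Nk)$. ∎

### A.4 Proof of Lemma 3

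Let $G(\lambda)=\min_\pi\langle\mu^\pi,f(\lambda)\rangle/H$, and let $G^*$ be its maximum over the simplex. Weak duality gives $G^*\le F^*/H$. Set $D_t=G^*-\mathbb EG(\lambda_t)\ge0$.

By Hoeffding's lemma, every $\lambda$ in the simplex satisfies

$$
\mathrm{KL}(\lambda\|\lambda_{t+1})-\mathrm{KL}(\lambda\|\lambda_t)
=\ln\sum_i\lambda_t(i)e^{\theta y_t(i)}-\theta\langle\lambda,y_t\rangle
\le\theta\langle\lambda_t-\lambda,y_t\rangle+\frac{\theta^2}8. \tag{10}
$$

Given the history up to the choice of $\pi_t$, the mean of $y_t(i)$ is $\langle\mu^{\pi_t},f_i\rangle/H$. So $\mathbb E\langle\lambda,y_t\rangle\ge\mathbb EG(\lambda)$ whenever $\lambda$ is determined by that history. TRACK fails with probability at most $\theta$, and any policy is $H$-optimal. Hence

$$
\mathbb E\langle\lambda_t,y_t\rangle\le\mathbb EG(\lambda_t)+2\theta. \tag{11}
$$

Take $\lambda=\lambda_p$ in (10) and sum. For $0\le p<q\le T$, we get

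$$
0\le\mathbb E\,\mathrm{KL}(\lambda_p\|\lambda_q)\le\theta\sum_{t=p}^{q-1}(D_p-D_t+3\theta). \tag{12}
$$

Taking instead a maximizer of $G$ gives, for $p<T$,

$$
\frac1{p+1}\sum_{t=0}^pD_t\le\frac{\ln m}{\theta(p+1)}+3\theta. \tag{13}
$$

**Individual iterates.** We use the suffix-averaging argument of [15]. Fix $p<T$ and let $A_i$ be the average of $D_{p-i+1},\dots,D_p$. For $1\le i\le p$, inequality (12) on the interval $[p-i,p+1]$ gives $D_{p-i}\ge A_{i+1}-3\theta$. Thus

$$
iA_i=(i+1)A_{i+1}-D_{p-i}\le iA_{i+1}+3\theta .
$$

Divide by $i$, sum over $i$, and use (13):

$$
D_p=A_1\le\frac{\ln m}{\theta(p+1)}+3\theta(2+\ln T).
$$

Insert this in (12) and drop the terms $-D_t$. By Pinsker's inequality,

$$
\mathbb E\|\lambda_q-\lambda_p\|_1^2\le2(q-p)\Big[\frac{\ln m}{p+1}+3\theta^2(3+\ln T)\Big]. \tag{14}
$$

**Quadratic variation.** Fix a power of two $h\le T$ and consider the dyadic intervals $[ih,(i+1)h]\subseteq[0,T]$. The squared increment over the first is at most $4$. Applying (14) to the others gives

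$$
\sum_i\mathbb E\|\lambda_{(i+1)h}-\lambda_{ih}\|_1^2
\le4+2(1+\ln T)\ln m+6T\theta^2(3+\ln T)
=O\big(\ln(2m)\ln(2T)\big).
$$

We finish with the classical Rademacher–Menshov argument. Every interval with integer endpoints in $[0,T]$ splits into at most $2(1+\log_2T)$ dyadic intervals. Intervals with disjoint interiors share no piece. By the Cauchy–Schwarz inequality,

$$
Q\le2(1+\log_2T)\sum_h\sum_i\|\lambda_{(i+1)h}-\lambda_{ih}\|_1^2 .
$$

There are $1+\log_2T$ values of $h$, which proves the bound on $\mathbb EQ$.

**Accuracy.** Sum (10) with $\lambda$ a vertex of the simplex:

$$
\max_i\frac1T\sum_ty_t(i)\le\frac1T\sum_t\langle\lambda_t,y_t\rangle+\frac{\ln m}{\theta T}+\frac\theta8 .
$$

By (11), the right side has expectation at most $G^*+3\theta+\theta/8$. The differences $\langle\mu^{\pi_t},f_i\rangle/H-y_t(i)$ are martingale differences with conditional range of length one. Hoeffding's lemma therefore gives

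$$
\mathbb E\max_i\Big(\frac{\langle\bar\mu,f_i\rangle}H-\frac1T\sum_ty_t(i)\Big)\le\sqrt{\frac{\ln m}{2T}}\le\frac\theta{\sqrt2}.
$$

Adding the two bounds and multiplying by $H$ completes the proof. ∎

### A.5 Proof of Lemma 4

Let $\hat\mu=C/n$. We compare $\hat\mu$ first with $\bar\mu$ and then with $\mu^{\hat\pi}$.

**Comparison with $\bar\mu$.** Let $Z$ be the total of a fixed cost $f\in[0,1]^N$ along one rollout. It is at most the length of the rollout, which is geometric with mean $H$. So, conditionally on the past, $\mathbb EZ^p\le p!H^p$ for all $p\ge1$. For $0\le\tau\le1/(2H)$, it follows that

$$
\mathbb Ee^{\tau Z}\le1+\tau\mathbb EZ+\sum_{p\ge2}(\tau H)^p\le\exp(\tau\mathbb EZ+2\tau^2H^2). \tag{15}
$$

Apply this to the $n$ rollouts in order, with $\tau=\theta/(2H)$. Markov's inequality gives

$$\Pr\big(\langle\hat\mu-\bar\mu,f\rangle>2\epsilon\big)\le e^{-n\theta^2/2}.$$

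Take a union bound over $f_1,\dots,f_m$ and the all-ones vector. With probability at least $39/40$,

$$
\langle\hat\mu,f_i\rangle\le\langle\bar\mu,f_i\rangle+2\epsilon\ \ \text{for all }i,\qquad\|\hat\mu\|_1\le2H. \tag{16}
$$

**A uniform bound on the flow error.** For $v\in[0,H]^S$ define

$$
R(v)=\langle\hat\mu,\mathcal Lv\rangle+\langle\nu,v\rangle,\qquad\Gamma v=\gamma P(v^2)-(\gamma Pv)^2 .
$$

Regard stopping as a move to an extra state at which $v=0$. After a pair $(s,a)$, the next value of $v$ then has mean $\gamma Pv(s,a)$ and variance $\Gamma v(s,a)$. Telescoping along each rollout shows that

$$
nR(v)=\sum_{\text{steps}}\big(\gamma Pv(s,a)-v(\text{next state})\big)
+\sum_{\text{rollouts}}\big(\langle\nu,v\rangle-v(\text{first state})\big).
$$

In chronological order, these terms are martingale differences bounded by $H$. Their conditional variances sum to at most $n(\langle\hat\mu,\Gamma v\rangle+H^2)$.

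Put $\tau=\theta/H$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the process

$$\exp\big(\pm\tau\cdot(\text{partial sum})-\tau^2\cdot(\text{accumulated variance})\big)$$

is a supermartingale for each sign. Ville's inequality applies even though the number of steps is random. It gives, with probability at least $1-2e^{-n\theta^2}$,

$$
|R(v)|\le\frac\theta H\langle\hat\mu,\Gamma v\rangle+2\epsilon .
$$

At most $(1+H/\theta)^S$ vectors in $[0,H]^S$ have all entries in $\theta\mathbb Z$. By the choice of $n$, the bound holds for all of them with probability at least $39/40$. Assume from now on that this event and (16) both hold.

Given any $v\in[0,H]^S$, round it down to a grid vector $v'$. Then $|R(v)-R(v')|\le\theta(2\|\hat\mu\|_1+1)\le5\epsilon$ and $\Gamma v'\le2\Gamma v+2\theta^2$. Since $4\theta^3\le\epsilon$,

$$
|R(v)|\le\frac{2\theta}H\langle\hat\mu,\Gamma v\rangle+8\epsilon\qquad\text{for all }v\in[0,H]^S. \tag{17}
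$$

**Comparison with $\mu^{\hat\pi}$.** Fix $i$, and let $v\in[0,H]^S$ be the cost-to-go of $\hat\pi$ under $f_i$. At each state, $\hat\mu(s,\cdot)$ is a multiple of $\hat\pi(\cdot\mid s)$. The Bellman equation for $\hat\pi$ therefore gives $\langle\hat\mu,f_i+\mathcal Lv\rangle=0$, and so

$$
R(v)=\langle\mu^{\hat\pi},f_i\rangle-\langle\hat\mu,f_i\rangle .
$$

The same equation and Jensen's inequality give

$$
\sum_a\hat\pi(a\mid s)\big(\gamma Pv(s,a)\big)^2\ge\Big(v(s)-\sum_a\hat\pi(a\mid s)f_i(s,a)\Big)^2\ge v(s)^2-2H .
$$

Let $\Sigma=\langle\hat\mu,\Gamma v\rangle$. Since $\Gamma v=\mathcal L(v^2)+v(s)^2-(\gamma Pv)^2$,

$$
\Sigma\le\langle\hat\mu,\mathcal L(v^2)\rangle+2H\|\hat\mu\|_1\le H\,R(v^2/H)+4H^2 .
$$

The map $y\mapsto y^2/H$ is $2$-Lipschitz on $[0,H]$ and fixes $0$, so $\Gamma(v^2/H)\le4\Gamma v$. Applying (17) to $v^2/H$ yields

$$\Sigma\le8\theta\Sigma+8\theta H^2+4H^2.$$

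As $\theta\le1/16$, this gives $\Sigma\le9H^2$. Now (17) gives $|R(v)|\le26\epsilon$, and (16) completes the proof. ∎

### A.6 Proof of Theorem 2

Run MINMAX$(\epsilon')$ with $\epsilon'=\epsilon/50$, and let $\theta=\epsilon'/H$. The rollouts take $nH=\tilde O(SH^3/\epsilon^2)$ steps in expectation, and the weight updates take $O(mT)$ time. By Theorem 1 and Lemma 3, the expected number of samples and the expected time satisfy the claimed bounds. The memory bound always holds.

Since $\bar\mu$ is an occupancy measure, $\max_i\langle\bar\mu,f_i\rangle-F^*$ is nonnegative. By Lemma 3 and Markov's inequality, it is at most $20\epsilon'$ with probability at least $0.8$. By Lemma 4, the output is therefore $48\epsilon'$-optimal for (3) with probability at least $3/4$.

Abort the run, returning an arbitrary policy, if the samples or the time exceed eight times their expected-value bounds. The success probability is still at least $1/2$. Make $p=\lceil\log_2(2/\delta)\rceil$ independent runs. At least one succeeds with probability at least $1-\delta/2$.

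Evaluate each of the $p$ policies with $n_1=\lceil8\theta^{-2}\ln(6mp/\delta)\rceil$ fresh rollouts. Estimate $\langle\mu^\pi,f_i\rangle$ by $H$ times the average of $f_i$ over their last pairs. By Hoeffding's inequality, all $mp$ estimates are within $\epsilon'$ of their means, except with probability $\delta/3$.

Abort an evaluation that exceeds $2Hn_1$ steps. By (15) with $\tau=1/(4H)$, this happens for some policy with probability at most $pe^{-n_1/8}\le\delta/6$. The evaluations fit within the claimed bounds.

Return the policy whose largest estimate is smallest, and let $\hat v$ be that estimate plus $\epsilon'$. On the events above,

$$\max_i\langle\mu^{\hat\pi},f_i\rangle\le\hat v\le F^*+50\epsilon'=F^*+\epsilon.\qquad∎$$

### A.7 Proofs of Theorem 3 and Corollary 1

For a trial value $b_0\in[0,H]$, set $f_i=(c_i+1-b_i/H)/2\in[0,1]^N$ for $i=0,\dots,d$. Then

$$2\langle\mu^\pi,f_i\rangle-H=\langle\mu^\pi,c_i\rangle-b_i.$$

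Apply Theorem 2 with accuracy $\epsilon/4$, and *accept* $b_0$ if $2\hat v-H\le\epsilon/2$. When the call succeeds, two things hold:

- Every $b_0\ge\mathrm{OPT}$ is accepted.
- If $b_0$ is accepted, the returned policy satisfies $\langle\mu^{\hat\pi},c_i\rangle\le b_i+\epsilon/2$ for $i=0,\dots,d$.

Test $b_0=H$, which is accepted, and then bisect $[0,H]$. An accepted midpoint replaces the upper endpoint, and a rejected one replaces the lower endpoint. The lower endpoint never exceeds $\mathrm{OPT}$. Once the interval has length at most $\epsilon/2$, the policy stored for the upper endpoint satisfies (2). There are $O(\log(2H/\epsilon))$ calls, and dividing $\delta$ among them proves Theorem 3.

For Corollary 1, reduce each budget $b_i$, $i\ge1$, by $\epsilon_1=\epsilon\zeta/(2H)$. Mix an optimal occupancy measure with that of the Slater policy, giving the latter weight $\epsilon/(2H)$. The mixture satisfies the reduced budgets and has objective at most $\mathrm{OPT}+\epsilon/2$.

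Apply Theorem 3 to the tightened problem with accuracy $\epsilon_1$. Since $\zeta\le H$, we have $\epsilon_1\le\epsilon/2$. The output satisfies the original constraints and has objective at most $\mathrm{OPT}+\epsilon$. ∎

### A.8 Proof of Proposition 1

Let $\theta=\epsilon/H$. In each part, suppose that the algorithm makes at most $q$ queries of the relevant kind.

**Simulator calls.** Use trivial constraints, and let $p=\lfloor(N-1)/2\rfloor\ge6$. The initial state has $p$ actions, and action $j$ leads to state $j$. State $j$ has one action, which moves to an absorbing state with probability $y_j/H$ and otherwise stays. The absorbing state has cost $1$, and all other costs are $0$. Choosing action $j$ thus costs $H\gamma^2y_j/(1+\gamma y_j)$.

In the base instance, every $y_j$ equals $1$. Instance $j$ changes $y_j$ to $1-20\theta$. There, action $j$ is better than every other action by at least $20\epsilon\gamma^2/(1+\gamma)^2>2\epsilon$. Let $E_j$ be the event that the output gives action $j$ probability above $1/2$. Then $E_j$ has probability at least $0.9$ in instance $j$.

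The events $E_j$ are disjoint. So, in the base instance, some $j$ has $\Pr(E_j)\le3/p\le1/2$ and is sampled at most $3q/p$ times in expectation. The divergence of one such sample is at most

$$
\frac{(20\theta/H)^2}{(0.8/H)(1/2)}=\frac{1000\,\theta^2}H .
$$

The chain rule and Pinsker's inequality give $0.4^2\le1500\,q\theta^2/(pH)$. Hence $q=\Omega(NH/\theta^2)$.

**Cost entries.** Let $p=\lceil\theta^{-2}\ln(400d)\rceil$. The initial state has two actions, with zero costs. Each action leads to a uniformly random state in its own block of $p$ absorbing states. Set $c_0=0$ and $b_i=\gamma H(1/2+\theta)$.

Under the base law, all entries of $c_1,\dots,c_d$ on the blocks are independent Bernoulli$(1/2)$ variables. Law $(i,a)$ raises the mean of the entries of $c_i$ on block $a$ to $1/2+10\theta$. The transitions are the same under all these laws.

Under law $(i,a)$, with probability at least $0.99$, all $2d$ block averages are within $\theta$ of their means. In that case the action other than $a$ is feasible. Moreover, a policy that takes $a$ with probability at least $1/2$ has

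$$
\langle\mu^\pi,c_i\rangle\ge\gamma H(1/2+4\theta)>b_i+\epsilon .
$$

So the algorithm outputs such a policy with probability at most $0.11$ under law $(i,a)$.

Under the base law, there is an action $a$ for which it outputs such a policy with probability at least $1/2$. For this $a$, some $i$ has at most $q/d$ expected reads of $c_i$ on block $a$. Each new entry read contributes divergence at most $400\theta^2$. Pinsker's inequality gives $0.39^2\le200\,q\theta^2/d$, so $q=\Omega(d/\theta^2)$. ∎
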